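# Constructing Exponentially Hard Functions from Randomized Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Klivans, Kothari and Oliveira showed that a deterministic algorithm which exactly learns a class $\mathcal C$ with fewer than $2^n$ queries yields an explicit function outside $\mathcal C$, however large the circuits in $\mathcal C$ are. Their argument fails when the learner tosses coins, and the known arguments for randomized learners stop at circuits of half-exponential size. We prove the following.

- If $\mathcal C$ contains the circuits of size $2^{\gamma n}$ for some $\gamma>0$, and a randomized algorithm learns $\mathcal C$ in time $2^{O(n)}$ with $2^n/10$ membership and equivalence queries, then $\mathsf{BPE}/1\not\subseteq\mathcal C$. In particular, if Boolean circuits are learnable in randomized polynomial time, then $\mathsf{BPE}/1$ requires circuits of size $2^{\Omega(n)}$.
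- If a class $\mathcal C$ closed under restrictions is learnable in randomized polynomial time, then either $\mathsf P$ has no polynomial-size $\mathcal C$-circuits, or $\mathsf{BPE}/1$ requires general circuits of size $2^{\Omega(n)}$.
- If any class $\mathcal C$ is PAC learnable in polynomial time, then $\mathsf{BPSUBEXP}$ has no polynomial-size $\mathcal C$-circuits. This answers a question of Klivans, Kothari and Oliveira without using advice.

The main proof is an iterated win-win argument that uses the learner twice: to certify that a truth table is hard, and to speed up the search for that table.

## 1 Introduction

A learning algorithm for a circuit class can be turned into a lower bound against the class. Fortnow and Klivans [FK09] proved the first general results of this kind, and Harkins and Hitchcock [HH11] sharpened them. For deterministic learners, Klivans, Kothari and Oliveira [KKO13] gave a connection that loses nothing in circuit size. An exact learner for $\mathcal C$ with running time $T$ and fewer than $2^n$ queries gives a function outside $\mathcal C$ that is computable in time $O(T^2)$. Efficient deterministic learning of Boolean circuits therefore implies that $\mathsf E$ requires size $2^{\Omega(n)}$, and hence that $\mathsf P=\mathsf{BPP}$.

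Their construction labels points so as to contradict the learner. If the learner is randomized, different runs produce different labels, and no single function is defined. Section 8 of [KKO13] identifies this as the limit of the method.

The known results for randomized learners use a $\mathsf{PSPACE}$-complete problem or the permanent instead. Efficient PAC learning of $\mathcal C$ gives superpolynomial lower bounds against $\mathcal C$ for $\mathsf{BPEXP}$ [FK09], and for $\mathsf{PSPACE}$ unless $\mathsf{PSPACE}\subseteq\mathsf{BPP}$ [KKO13]. Volkovich [Vol14] obtained such bounds for $\mathsf{BPTIME}(n^{\omega(1)})/1$. Oliveira and Santhanam [OS17a] showed that learning in time $2^n/n^{\omega(1)}$ suffices for polynomial-size lower bounds for $\mathsf{BPE}$. See [GNO26, Section 7] for a recent survey.

These arguments do not scale to exponential size. They assume circuits of size $s$, simulate space $n$ in time about $s(n)$, and then diagonalize in space about $s(n)$. The total time is about $s(s(n))$, so $s$ must be at most half-exponential. In this paper we reach exponential size.

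### 1.1 Our Results: Exponential Lower Bounds from Randomized Learning

Call a randomized learner *non-trivial* if it runs in time $2^{O(n)}$, asks at most $2^n/10$ membership and equivalence queries, and with probability at least $2/3$ outputs a hypothesis with error at most $1/20$ under the uniform distribution. This covers the randomized versions of the mistake-bounded, exact and PAC models (Section 2.1).

**Theorem 1.** *Let $\mathcal C$ be a class of Boolean functions with a non-trivial randomized learner. If $\mathcal C$ contains all circuits of size $2^{\gamma n}$ for some $\gamma>0$, then*
$$\mathsf{BPE}/1\not\subseteq\mathcal C .$$
*More generally, if $\mathcal C$ contains all circuits of size $2^{\gamma n^{1/a}}$ for an integer $a\ge1$, then $\mathsf{BPTIME}(2^{O(n^a)})/1\not\subseteq\mathcal C$.*

As in the deterministic theorem, the lower bound holds against the very class that is learned. For example, a non-trivial learner for circuits of size $\Omega(2^n/n)$ gives a lower bound of that size. For efficient learners we obtain the following.

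**Corollary 2.** *If Boolean circuits are learnable in randomized polynomial time, then $\mathsf{BPE}/1\not\subseteq\mathsf{SIZE}(2^{\delta n})$ for some $\delta>0$. If they are learnable in randomized quasipolynomial time, then $\mathsf{BPEXP}/1\not\subseteq\mathsf{SIZE}(2^{n^\delta})$ for some $\delta>0$.*

Exponential hardness gives pseudorandom generators with logarithmic seed length. In Section 4 we use this to derive a randomized counterpart of the $\mathsf P=\mathsf{BPP}$ corollary of [KKO13]. For comparison, Ren and Williams [RW26] recently proved an unconditional exponential lower bound for $\mathsf E^{\mathsf{prMA}}/1$, which contains $\mathsf{BPE}/1$. They leave such a bound open even for the promise version of $\mathsf{MA}_{\mathsf{EXP}}$.

Theorem 1 does not subsume the deterministic theorem. Like the result of [Vol14], it uses one bit of advice and gives hardness at infinitely many lengths. It also requires $\mathcal C$ to contain general circuits of some size. Its hypothesis, like that of the $\mathsf P=\mathsf{BPP}$ corollary, therefore fails under standard cryptographic assumptions.

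**The proof and its sources.** A learner gives a test that accepts most truth tables and rejects those in $\mathcal C$. We need to find a *canonical* table outside $\mathcal C$. For deterministic tests, Chen, Lu, Oliveira, Ren and Santhanam [CLO+23] solve this problem in polynomial time at infinitely many lengths. Our test is randomized, and on some tables its acceptance probability may be close to any threshold we choose. The known constructions for such tests take time subexponential in the length of the table [OS17b, GHL+26].

We use the iterated win-win scheme of [CLO+23]. As in [RW26], we split into cases according to the circuit complexity of an encoded computation. Start with a slow deterministic computation of a table outside $\mathcal C$, and encode it by low-degree polynomials. We call the encoding its *trace*.

- If the trace has small circuits, we learn it one polynomial at a time and recover the table quickly. This step follows [IW01, TV07, FK09, CT21].
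- If the trace has no small circuits, it gives a hitting set at a larger input length. This set supplies both the candidate tables and the coins of the test. A greedy procedure of Goldreich, Vadhan and Wigderson [GVW11] lets us select a table outside $\mathcal C$. We obtain a new deterministic computation, which is faster relative to its output length.

In [CLO+23], the test itself is the distinguisher that speeds up the computation. With a randomized test, the distinguisher depends on a candidate table that the fast algorithm does not know. Our main observation is that the fast algorithm never needs this distinguisher. Its existence shows that the trace has small circuits, and a learner can find approximations to them. We then show that the whole selection can be encoded in a new trace at a cost small enough to iterate.

### 1.2 Our Results: Other Circuit Classes

Corollary 2 has a consequence for classes such as formulas and threshold circuits.

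**Theorem 3.** *Let $\mathcal C$ be a representation class that is closed under restrictions and learnable in randomized polynomial time. Then at least one of the following holds:*

*(i) $\mathsf P\not\subseteq\mathsf{P/poly}[\mathcal C]$;*

*(ii) $\mathsf{BPE}/1\not\subseteq\mathsf{SIZE}(2^{\delta n})$ for some $\delta>0$.*

The corresponding alternatives in [KKO13] are $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}[\mathcal C]$ and $\mathsf{PSPACE}\subseteq\mathsf{BPP}$. The second of these gives an exponential lower bound for $\mathsf{BPE}$. Theorem 3 keeps an exponential lower bound, with one bit of advice, and moves the hard function in the first alternative from $\mathsf{PSPACE}$ to $\mathsf P$.

The last section of [KKO13] asks whether efficient PAC learning implies lower bounds for $\mathsf{BPSUBEXP}$. Volkovich [Vol14] answered this with one bit of advice. A short padding argument in the style of Miltersen, Vinodchandran and Watanabe [MVW99] shows that no advice is needed at this running time. We have not found this stated in the literature.

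**Theorem 4.** *If a representation class $\mathcal C$ is PAC learnable in polynomial time, under the uniform distribution and with membership queries, then $\mathsf{BPSUBEXP}\not\subseteq\mathsf{P/poly}[\mathcal C]$.*

## 2 Preliminaries and Notation

Throughout, $N=2^n$, and we identify a function $\{0,1\}^n\to\{0,1\}$ with its truth table $x\in\{0,1\}^N$. A *class* $\mathcal C$ consists of a set $\mathcal C_n$ of such functions for each $n$. For a language $L$, we write $L\notin\mathcal C$ if $L_n\notin\mathcal C_n$ for infinitely many $n$. Circuits have fan-in two and free constants, and $\mathsf{SIZE}(s)$ is the class computed with at most $s(n)$ gates.

In a *representation class*, each function has a description that can be evaluated in time polynomial in $n$ and the size of the description. We write $\mathsf{P/poly}[\mathcal C]$ for the languages with descriptions of polynomial size. The class is *closed under restrictions* if fixing any set of variables gives a function in the class, with at most a polynomial increase in size.

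We write $\mathsf{BPE}=\mathsf{BPTIME}(2^{O(n)})$ and $\mathsf{BPSUBEXP}=\bigcap_{\epsilon>0}\mathsf{BPTIME}(2^{n^\epsilon})$. The suffix $/1$ allows one bit of advice per input length. As in [Vol14], bounded error is required only when the advice is correct. Time bounds are constructible, non-decreasing and at least linear.

### 2.1 Randomized Learning

A membership query returns the value of the target at a given point. An equivalence query presents a circuit $h$. If $h$ equals the target, the learner halts with output $h$. Otherwise it receives a counterexample.

**Definition 1 (Non-Trivial Learner).** A *non-trivial learner* for $\mathcal C$ is a randomized algorithm that runs in time $2^{O(n)}$ and makes at most $N/10$ queries. For all large $n$ and every target in $\mathcal C_n$, with probability at least $2/3$ it outputs a circuit that differs from the target on at most $N/20$ points. It only has to succeed when each counterexample is the lexicographically first one.

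Uniform random examples can be simulated by membership queries. A mistake-bounded learner fits the definition when it is shown all points in lexicographic order. Each equivalence query consists of the labels seen so far, followed by the predictions the learner would make if it were never corrected again. The first counterexample is then its next mistake.

A representation class is *learnable in randomized polynomial time* if the accuracy and confidence of Definition 1 can be achieved in time $\mathsf{poly}(n,s)$, given a bound $s$ on the size of the target. Quasipolynomial time is defined in the same way. We also need a notion with higher accuracy.

**Definition 2 (Accurate Learning).** Circuits are *accurately learnable in time $T$* if some randomized algorithm does the following. It is given $S$ and membership access to a function that has at most $S$ inputs and circuit size at most $S$. It runs in time $T(S)$, and with probability at least $1-1/S$ it outputs a circuit that errs on at most a $1/S$ fraction of inputs.

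### 2.2 Randomized Tests

The next definition is the promise-$\mathsf{BPP}$ version of a natural property [RR97].

**Definition 3 (Test).** A *test against $\mathcal C$* is a randomized algorithm that runs in time $\mathsf{poly}(N)$ on inputs $x\in\{0,1\}^N$. For all large $n$, its acceptance probability must satisfy $\mathrm{acc}(x)\le1/3$ for every $x\in\mathcal C_n$, and $\mathrm{acc}(x)\ge2/3$ for at least half of all $x$.

**Proposition 5.** *If $\mathcal C$ has a non-trivial learner, then there is a test against $\mathcal C$.*

*Proof.* Run the learner with target $x$, enforcing its time and query bounds. Reject if and only if it outputs a hypothesis within distance $N/20$ of $x$. Then $\mathrm{acc}(x)\le1/3$ for $x\in\mathcal C_n$.

Fix the learner's coins. Call a counterexample a *record* if it is larger than all earlier ones. We claim that the run is determined by the sequence of answers to membership queries and the set of records. Indeed, the latest record reveals $x$ up to its position. If a new hypothesis disagrees with this prefix, the counterexample is the first disagreement. Otherwise it is the next record, and if no record remains then the hypothesis is correct.

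With $H_2$ the binary entropy function, the number of tables rejected with these coins is therefore at most
$$2^{N/10}\cdot2^{H_2(1/10)N}\cdot2^{H_2(1/20)N}\le2^{0.86N}.$$
Averaging over the coins and applying Markov's inequality, all but a $3\cdot2^{-0.14N}$ fraction of tables have $\mathrm{acc}(x)\ge2/3$. $\square$

In the other direction we use the black-box reduction of Carmosino, Impagliazzo, Kabanets and Kolokolova, specialized to general circuits.

**Theorem 6 ([CIKK16]).** *Fix $\gamma>0$, $a\ge1$ and $\ell_0$. Let $R$ be any set of truth tables that, for every $\ell\ge\ell_0$, contains at least half of the functions on $\ell$ variables and none of circuit size at most $2^{\gamma\ell^{1/a}}$. Then circuits are accurately learnable in time $2^{O(\log^aS)}$ by an algorithm that uses $R$ only as an oracle. The algorithm and its hypotheses query $R$ on tables with $O(\log^aS)$ variables.*

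**Corollary 7.** *If there is a test against $\mathsf{SIZE}(2^{\gamma n^{1/a}})$, then circuits are accurately learnable in time $2^{O(\log^aS)}$.*

*Proof.* Run the algorithm of Theorem 6 with parameter $2S$, and let $\ell=O(\log^aS)$ bound the number of variables in its queries to $R$. Repeat the test $O(2^\ell+\log S)$ times and take the majority, using coins that are chosen once and then fixed. By a union bound, with probability at least $1-1/(2S)$ the resulting deterministic procedure rejects all tables with $\mathrm{acc}\le1/3$ and accepts all tables with $\mathrm{acc}\ge2/3$, on up to $\ell$ variables. Use this procedure, and circuits for it, in place of $R$. $\square$

### 2.3 Hitting Sets

A list of strings in $\{0,1\}^M$ is a *hitting set* if every circuit of size at most $M$ that accepts at least half of $\{0,1\}^M$ accepts a string in the list. We need a low-depth version of the Shaltiel–Umans generator [SU05].

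**Theorem 8 ([CLO+23, Theorem 4.1]).** *Let $p=2^{2\cdot3^\lambda}$ for an integer $\lambda$, let $k$ be a power of $3$, and suppose that $p>\Delta^2k^7M^9$. There is a logspace-uniform circuit of size $\mathsf{poly}(p^k)$ and depth $\mathsf{poly}(\log p,k,M)$ with the following property. Given the table of values of a polynomial $P:\mathbb F_p^k\to\mathbb F_p$ of total degree at most $\Delta$, it outputs a list of strings in $\{0,1\}^M$. If $D$ accepts at least a $1/M$ fraction of $\{0,1\}^M$ and no string in the list, then $P$ has a $D$-oracle circuit of size $\mathsf{poly}(p,k)$.*

The original theorem also gives an algorithm that finds this circuit. We use only its existence.

## 3 Randomized Learning Algorithms Yield Exponentially Hard Functions

This section proves the following theorem, in which the class $\mathcal C$ is arbitrary.

**Theorem 9 (Randomized Learning yields Lower Bounds).** *Suppose that there is a test against $\mathcal C$ and that circuits are accurately learnable in time $T$. Then there is a language*
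$$L\in\mathsf{BPTIME}\big(T(2^{O(n)})^{O(1)}\big)/1$$
*such that, for every large $n_0$, some $n$ with $n_0\le n\le2^{O(n_0)}$ has $L_n\notin\mathcal C_n$.*

*Proof of Theorem 1.* Proposition 5 gives a test against $\mathcal C$, which is also a test against $\mathsf{SIZE}(2^{\gamma n^{1/a}})$. By Corollary 7 we can apply Theorem 9 with $T(S)=2^{O(\log^aS)}$. $\square$

*Proof of Corollary 2.* For small enough $\delta$, a polynomial-time learner is non-trivial for $\mathsf{SIZE}(2^{\delta n})$. For large enough $a$, a quasipolynomial-time learner is non-trivial for $\mathsf{SIZE}(2^{n^{1/a}})$. Apply Theorem 1 to these classes. $\square$

### 3.1 Restriction Circuits

We describe slow computations by small circuits with one extra kind of gate. They are a Boolean version of the circuits with projection gates used in algebraic complexity (cf. [Poi08]).

**Definition 4 (Restriction Circuit).** A *restriction circuit* of *width* $m$ and *size* $d$, where $d\ge m\ge2$, is a sequence of $d$ gates, each denoting a Boolean function of $z_1,\dots,z_m$. A gate is a variable, a constant, the NAND of two earlier gates, or a restriction $g|_{z_i=0}$ or $g|_{z_i=1}$ of an earlier gate $g$. The circuit *computes* $f:\{0,1\}^\ell\to\{0,1\}$ if a designated gate denotes $f(z_1,\dots,z_\ell)$.

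Variables can be reused, so repeated applications of the next lemma do not accumulate width.

**Lemma 10.** *Suppose that a restriction circuit computes some functions with at most $\ell$ inputs each. For each function below, we can append gates that compute it and that mention only the first $O(\ell)$ variables. The extended circuit is constructed in time polynomial in its size.*

*(a) A computed function with each argument replaced by a constant or by one of $z_1,\dots,z_\ell$. This takes $O(\ell)$ gates.*

*(b) An ordinary circuit $B$ applied to computed functions. This takes $O(|B|)$ gates.*

*(c) A function of at most $\ell$ bits that a fixed Turing machine computes in space $O(\ell)$, given $O(\ell)$ bits of parameters and oracle access to a constant number of computed functions. This takes $\mathsf{poly}(\ell)$ gates.*

*(d) The map from $j$ to the $j$th output bit of a logspace-uniform circuit of size $2^{O(\ell)}$ and depth $q$, whose input is the truth table of a computed function. This takes $q\cdot\mathsf{poly}(\ell)$ gates.*

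*Proof.* (a) Substituting $z_j$ for $z_i$ in $g$ gives
$$(z_j\wedge g|_{z_i=1})\vee(\neg z_j\wedge g|_{z_i=0}).$$
Use this to move the arguments to $z_{\ell+1},\dots,z_{2\ell}$, and then replace each of these by its target. Part (b) is immediate.

(c) Encode a configuration, including the input and the query tape, by $W=O(\ell)$ bits. Let halting configurations loop. By (a) and (b) we can compute the one-step relation $E_0(\alpha,\alpha')$. Define
$$E_{t+1}(\alpha,\alpha')=\exists\alpha''\,\big[E_t(\alpha,\alpha'')\wedge E_t(\alpha'',\alpha')\big].$$
Each quantified bit is an OR of two restrictions. Thus each $E_{t+1}$ costs $O(W)$ gates on the same $O(W)$ variables. The machine accepts if and only if $E_W$ relates its initial configuration to an accepting one. This condition needs $2W$ further quantifiers and an ordinary circuit of size $\mathsf{poly}(\ell)$.

(d) We compute functions $G_0,\dots,G_q$, where $G_t(j)$ is the value of gate $j$ whenever that gate has depth at most $t$. The function $G_0$ is read from the input table. By running the uniformity machine, we can compute $G_{t+1}$ from $G_t$, and the outputs from $G_q$, in space $O(\ell)$. All these functions have $O(\ell)$ inputs, so (c) applies to each. $\square$

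### 3.2 Easy Traces Yield Fast Evaluation

We arithmetize a restriction circuit by the method of degree reduction [She92, TV07]. Variables are grouped into blocks, as in [GKR15, CT21], so that the input length grows by only a constant factor.

Let $\Gamma$ have width $m$ and size $d$. Set
$$b=\lceil\log m\rceil,\qquad h=2^b,\qquad k=\lceil m/b\rceil,\qquad e=2b+2,$$
and let $\mathbb F$ be the field with $2^e=4h^2$ elements. Identify $\{0,1\}^b$ with a subset $I\subseteq\mathbb F$. Split the variables into $k$ blocks of $b$ bits, padding the last block, so that each gate $g$ is a function on $I^k$. Let $\hat g:\mathbb F^k\to\mathbb F$ be its unique extension with individual degrees less than $h$.

For $\alpha\in I$, let $\delta_\alpha$ be the univariate polynomial of degree less than $h$ that is $1$ at $\alpha$ and $0$ on the rest of $I$. Write $y^{t\leftarrow\alpha}$ for $y$ with its $t$th coordinate replaced by $\alpha$. Go through the gates in order and list the following polynomials.

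- For a constant or a variable $g$, list $\hat g$. It depends on at most one coordinate and is computed by interpolation.
- Suppose that $g$ is obtained from $g'$ by fixing a bit in block $t$. Let $\alpha'$ denote $\alpha$ with that bit overwritten. List
$$\hat g(y)=\sum_{\alpha\in I}\delta_\alpha(y_t)\,\hat g'(y^{t\leftarrow\alpha'}).$$
- If $g$ is the NAND of $g'$ and $g''$, list $Q_0=1-\hat g'\hat g''$, followed by
$$Q_t(y)=\sum_{\alpha\in I}\delta_\alpha(y_t)\,Q_{t-1}(y^{t\leftarrow\alpha})\qquad(t=1,\dots,k).$$
All of these agree with $g$ on $I^k$. The individual degrees of $Q_k$ are less than $h$, so $Q_k=\hat g$.

Call the resulting list $P_1,\dots,P_J$, where $J\le d(k+1)$. Each $P_j$ has total degree at most $\Delta=2k(h-1)$. Each can be evaluated in time $\mathsf{poly}(m)$ and space $O(m)$, given $O(\log m)$ bits describing the rule and the field, and oracle access to at most two earlier polynomials.

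**Definition 5 (Trace).** The *trace* $\mathrm{tr}_\Gamma(y,j,i)$ is the $i$th bit of $P_j(y)$. It is $0$ if $j$ or $i$ is out of range.

**Lemma 11.** *The trace has $O(m+\log d)$ input bits. Given $\Gamma$, we can construct in time $\mathsf{poly}(d)$ a restriction circuit of width $O(m+\log d)$ that computes $\mathrm{tr}_\Gamma$.*

*Proof.* A point $y$ has $ke=O(m)$ bits. Compute the bits of $P_1,\dots,P_J$ in order by Lemma 10(c). Then select the bit indexed by $(j,i)$ by Lemma 10(b). $\square$

**Lemma 12.** *Suppose that circuits are accurately learnable in time $T$. Given $\Gamma$ and $S\ge d$ such that $\mathrm{tr}_\Gamma$ has an ordinary circuit of size at most $S$, we can evaluate any gate of $\Gamma$ at any point in randomized time $\mathsf{poly}(T(1000S^3))$, with error probability at most $1/3$.*

*Proof.* Put $S'=1000S^3$. For $j=1,\dots,J$ we construct a circuit $\tilde P_j$ that differs from $P_j$ on at most an $e/S'$ fraction of points.

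Such a circuit lets us evaluate $P_j$ at every point $y$. Choose $v\in\mathbb F^k$ at random, evaluate $\tilde P_j(y+\lambda v)$ at $\Delta+1$ distinct nonzero values of $\lambda$, and interpolate at $\lambda=0$. There are enough such values because $\Delta+1\le2kh<|\mathbb F|$. Each queried point is uniform. Since $\Delta+1\le4m^2$ and $e\le2m$, the answer is wrong with probability at most $8m^3/S'<1/10$. Repeating and taking the most frequent answer reduces this probability exponentially.

To construct $\tilde P_j$, run the learner with parameter $S'$ on each of the $e$ bits of $P_j$. Each bit is a restriction of the trace, so it has circuit size at most $S$. Answer membership queries by the rule defining $P_j$, evaluating earlier polynomials as in the previous paragraph.

There are $Je\le4S^3$ runs of the learner. With correct answers, each fails with probability at most $1/S'$. There are $\mathsf{poly}(T(S'))$ evaluations of earlier polynomials in total, so $O(\log T(S'))$ repetitions of each make their combined error probability at most $1/10$.

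Each $\tilde P_j$ is an ordinary circuit of size at most $e\,T(S')$ and makes no calls to earlier stages. The total time is therefore $\mathsf{poly}(T(S'))$. Finally, the value of a gate $g$ is one further evaluation of $\hat g$, which appears in the list. $\square$

### 3.3 Hard Traces Yield Functions Outside the Class

We first implement the generator of Theorem 8 by a restriction circuit.

**Lemma 13.** *There is a constant $c_0$ with the following property. Suppose that a restriction circuit computes a function $f$ with $\ell\le M$ inputs. In polynomial time we can append $\mathsf{poly}(M)$ gates, on the first $O(\ell+\log M)$ variables, that compute a function $H(u,j)$. Here $u\in\{0,1\}^\sigma$ with $\sigma=O(\ell+\log M)$, and $1\le j\le M$. If $f$ has no circuit of size $M^{c_0}$, then the strings $H_u=H(u,1)\cdots H(u,M)$ form a hitting set.*

*Proof.* Let $b=\lceil\log M\rceil$, let $k$ be the least power of $3$ with $kb\ge\ell$, and let $\Delta=k2^b$. Let $p$ be the least number of the form $2^{2\cdot3^\lambda}$ that exceeds $\Delta^2k^7M^9$. Then $p=\mathsf{poly}(M)$ and $k\log p=O(\ell+\log M)$.

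Group the inputs of $f$ into $k$ blocks of $b$ bits, and let $P$ be its extension to $\mathbb F_p^k$ with individual degrees less than $2^b$. The interpolation formula computes $P$ from $f$ in space $O(k\log p)$, so Lemma 10(c) applies. Now apply Lemma 10(d) to the circuit of Theorem 8, repeating strings so that the length of the list is a power of two.

If the list is not a hitting set, Theorem 8 applies to some circuit $D$ of size at most $M$. It gives an ordinary circuit of size $\mathsf{poly}(M)$ for $P$, and hence for $f$. $\square$

**Lemma 14.** *Fix a test against $\mathcal C$. There are a constant $c$ and a deterministic algorithm that do the following for all large $n$. Given $n$ and a restriction circuit $\Gamma$ of width $m$ and size at most $2^n$, the algorithm runs in time $2^{O(n)}$ and outputs a restriction circuit $\mathrm{Next}(\Gamma,n)$ such that:*

1. *it has width at most $c(m+n)$ and size at most $2^{cn}$, and it computes a function $f$ on $n$ bits;*
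2. *if $\mathrm{tr}_\Gamma$ has no circuit of size $2^{cn}$, then $f\notin\mathcal C_n$.*

*Proof.* We derive two circuits of size $\mathsf{poly}(N)$ from the test.

The circuit $V(x,r)$ uses the coins $r\in\{0,1\}^\rho$ to run the test $O(N)$ times, and accepts if at least a $5/12$ fraction of the runs accept. By the Chernoff bound,
$$x\in\mathcal C_n\ \Rightarrow\ \Pr_r[V(x,r)=1]\le2^{-N},\qquad\mathrm{acc}(x)\ge\tfrac12\ \Rightarrow\ \Pr_r[V(x,r)=0]\le2^{-N}.$$

The circuit $D(x)$ is used only in the analysis. By the Chernoff bound and a union bound, there are $O(N)$ coin sequences that estimate $\mathrm{acc}(x)$ to within $1/20$ for all $x$ at once. Let $D$ accept when this estimate is at least $3/5$. Then $D$ accepts at least half of all tables, and every table it accepts has $\mathrm{acc}(x)\ge1/2$.

Put $K=N^2$. Choose $M=\mathsf{poly}(N)$ larger than $N^2$, the size of $D$, and $K(|V|+\rho+2)$. Apply Lemma 11 to $\Gamma$, and then Lemma 13 to $\mathrm{tr}_\Gamma$. We obtain strings $H_u$ for $u\in\{0,1\}^\sigma$, where $\sigma=O(m+n)$. Since $m\le N$, we have $\sigma<K$ for large $n$. Let $x_u$ and $r_u$ be the prefixes of $H_u$ of lengths $N$ and $\rho$, and define
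$$A(w,u,v)=V(x_w,\,r_u\oplus r_v).$$
The function $f$ is defined by Algorithm 1.

> **Algorithm 1.** Selecting a truth table from the hitting set
>
> 1. For every $w\in\{0,1\}^\sigma$, set $R_0(w)=\{0,1\}^\sigma$.
> 2. For $t=1,\dots,K$ and for every $w$, let $v_t(w)$ be the first $v\in\{0,1\}^\sigma$ that minimizes the size of $\{u\in R_{t-1}(w):A(w,u,v)=0\}$. Let $R_t(w)$ be this set.
> 3. Output the table $x_w$ for the first $w$ with $R_K(w)=\emptyset$. If there is no such $w$, output $0^N$.

For item 1, Lemma 10(a) and (b) compute $A$ from $H$ with $\mathsf{poly}(N)$ gates. The predicate "$u\in R_t(w)$" has $2\sigma$ inputs. It is computable in space $O(\sigma)$ from $A$ and the predicate for $R_{t-1}$, by counting. Similarly, a bit of the output is computable in space $O(\sigma+n)$ from $H$ and the predicate for $R_K$. So $K+1$ applications of Lemma 10(c) complete the circuit. Its width is $O(m+n)$ and its size is $\mathsf{poly}(N)$, with constants that depend only on the test.

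For item 2, take $c$ large enough that $2^{cn}\ge M^{c_0}$. Then the strings $H_u$ form a hitting set, and two claims finish the proof.

**Claim 1.** *If $R_K(w)=\emptyset$, then $x_w\notin\mathcal C_n$.*

*Proof of Claim.* Consider the circuit
$$r\ \mapsto\ \bigwedge_{t=1}^K\neg V\big(x_w,\,r\oplus r_{v_t(w)}\big).$$
It has size at most $M$. It rejects every $r_u$, because every $u$ is removed in some round. If $x_w\in\mathcal C_n$, then it accepts at least a $1-K2^{-N}\ge1/2$ fraction of its inputs. This contradicts the hitting property. $\square$

**Claim 2.** *Some $w$ has $R_K(w)=\emptyset$.*

*Proof of Claim.* The hitting property applied to $D$ gives a $w$ with $\mathrm{acc}(x_w)\ge1/2$. We show that for every nonempty $R\subseteq\{0,1\}^\sigma$ there is a $v$ such that $A(w,u,v)=0$ for at most half of the $u\in R$.

Suppose not, and draw $u_1,\dots,u_K$ independently and uniformly from $R$. For each $v$, the probability that $A(w,u_t,v)=1$ for all $t$ is less than $2^{-K}$. Since $\sigma<K$, we can fix $u_1,\dots,u_K$ so that this happens for no $v$. The circuit
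$$r\ \mapsto\ \bigwedge_{t=1}^KV\big(x_w,\,r_{u_t}\oplus r\big)$$
then rejects every $r_v$. But it has size at most $M$ and accepts at least a $1-K2^{-N}\ge1/2$ fraction of its inputs, a contradiction.

Each round therefore removes at least half of the remaining set, and $|R_K(w)|\le2^{\sigma-K}<1$. $\square$

By Claim 2, Algorithm 1 outputs a table $x_w$ with $R_K(w)=\emptyset$. By Claim 1, this table is not in $\mathcal C_n$. $\square$

### 3.4 Iterating the Two Cases

*Proof of Theorem 9.* For large $n$, the first table $x$ with $\mathrm{acc}(x)\ge1/2$ exists and lies outside $\mathcal C_n$. Exhaustive search finds it in space $\mathsf{poly}(N)$. By Lemma 10(c), we can construct in time $2^{O(n)}$ a restriction circuit $\mathrm{Start}(n)$ that computes it.

Let $c$ be an integer large enough for Lemma 14, and such that $\mathrm{Start}(n)$ has size at most $2^{cn}$. Let $\beta\ge2c$ be a power of two. For each large odd $n_0$, define
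$$n_i=n_0\beta^i,\qquad\Gamma_0=\mathrm{Start}(n_0),\qquad\Gamma_{i+1}=\mathrm{Next}(\Gamma_i,n_{i+1}).$$
The sequence is well defined because $\Gamma_i$ has size at most $2^{cn_i}\le2^{n_{i+1}}$. Let $m_i$ be the width of $\Gamma_i$, and let $f_i$ be the function on $n_i$ bits that it computes.

*The widths become small.* By Lemma 14,
$$\frac{m_{i+1}}{n_{i+1}}\le\frac c\beta\cdot\frac{m_i}{n_i}+c\le\frac12\cdot\frac{m_i}{n_i}+c.$$
Hence $m_i/n_i\le2^{cn_0-i}+2c$. At $i=cn_0$ we have $m_i\le(2c+1)n_i$. By Lemma 11, the trace of this $\Gamma_i$ has $O(n_i)$ inputs. It therefore has a circuit of size $2^{\kappa n_i}$, for a constant $\kappa$ independent of $n_0$. We take $\kappa\ge c\beta$.

*The first easy trace belongs to a hard function.* Let $i^*\le cn_0$ be the least $i$ for which $\mathrm{tr}_{\Gamma_i}$ has a circuit of size $2^{\kappa n_i}$. Call the length $n_{i^*}$ *good*. We claim that $f_{i^*}\notin\mathcal C_{n_{i^*}}$. If $i^*=0$, this holds by construction. Otherwise the trace of $\Gamma_{i^*-1}$ has no circuit of size $2^{\kappa n_{i^*-1}}\ge2^{cn_{i^*}}$, and Lemma 14 gives the claim.

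*The language.* A length $n$ has at most one representation $n_0\beta^i$ with $n_0$ odd, so the sequences for different $n_0$ are disjoint. At each good length, let $L_n$ be the corresponding function $f_{i^*}$. At all other lengths, let $L_n$ be identically zero. The advice bit says whether $n$ is good.

> **Algorithm 2.** The hard language $L$
>
> Input: $z\in\{0,1\}^n$ and the advice bit.
>
> 1. If the advice says that $n$ is not good, output $0$.
> 2. Write $n=n_0\beta^i$ with $n_0$ odd, and construct $\Gamma_0,\dots,\Gamma_i$.
> 3. Output $f_i(z)$, computed by Lemma 12 applied to $\Gamma_i$ with $S=2^{\kappa n}$.

Step 2 writes down the circuits without evaluating them, and takes time $2^{O(n)}$. At a good length the hypothesis of Lemma 12 holds, so Step 3 has bounded error and takes time $T(2^{O(n)})^{O(1)}$. Finally, each large odd $n_0$ gives a good length between $n_0$ and $n_0\beta^{cn_0}=2^{O(n_0)}$. For even $n_0$, use $n_0+1$. $\square$

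**Remark 1.** The advice only marks the good lengths. If we instead promise that the input has a good length, Theorems 1 and 9 give hard promise problems with no advice.

## 4 Derandomization Consequences from Randomized Learners

We use the Impagliazzo–Wigderson generator in the following form.

**Theorem 15 ([IW97]).** *For every $\delta>0$ there are $\eta>0$ and a deterministic $2^{O(n)}$-time algorithm with the following property. For large $n$, given the table of an $n$-variable function with no circuit of size $2^{\delta n}$, it outputs a list of strings that fools all circuits of size $2^{\eta n}$ with error at most $2^{-\eta n}$.*

**Corollary 16.** *Suppose that Boolean circuits are learnable in randomized polynomial time. Then there are $\eta>0$ and a randomized $2^{O(n)}$-time algorithm that, for infinitely many $n$, outputs one fixed list of strings with probability at least $2/3$. This list fools all circuits of size $2^{\eta n}$ with error at most $2^{-\eta n}$.*

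*Proof.* Run the algorithm for the language of Corollary 2 on all inputs of length $n$, with the advice set to "good" and the error reduced to $2^{-n}/3$. At good lengths this produces one fixed hard table with probability at least $2/3$. Apply Theorem 15 to it. $\square$

Thus randomized learning gives, infinitely often, a pseudodeterministic generator whose running time is polynomial and whose seed length is logarithmic in the size of the circuits it fools.

Theorem 1 used the learner only to obtain a test, so other sources of tests work as well.

**Corollary 17.** *If every language in $\mathsf{NP}$ is in $\mathsf{AvgBPP}$ under the uniform distribution, then $\mathsf{BPE}/1\not\subseteq\mathsf{SIZE}(2^n/(10n))$.*

*Proof.* The tables of circuit size at most $2^n/(10n)$ form a language in $\mathsf{NP}$ of density $o(1)$. By the definition of $\mathsf{AvgBPP}$ [BT06], some polynomial-time algorithm for this language is wrong with probability at most $1/4$ on every input, and declines to answer with probability at most $1/4$ on at least nine tenths of the inputs. It therefore answers "no" with probability at most $1/4$ on every easy table, and with probability at least $1/2$ on most tables. Amplification gives a test. Apply Corollary 7 with $a=1$, and then Theorem 9. $\square$

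## 5 Lower Bounds from Learning Other Circuit Classes

### 5.1 Hard Functions in P

*Proof of Theorem 3.* Suppose that (i) fails. Then the circuit evaluation problem has $\mathcal C$-representations of polynomial size. Fixing the inputs that describe the circuit shows that every circuit of size $s$ on $n$ inputs has a $\mathcal C$-representation of size $\mathsf{poly}(n,s)$. The learner for $\mathcal C$ therefore learns Boolean circuits in polynomial time, and Corollary 2 gives (ii). $\square$

Deleting alternative (ii) would prove $\mathsf P\ne\mathsf{NP}$. Indeed, if $\mathsf P=\mathsf{NP}$, then Boolean circuits are efficiently learnable by Occam's razor, while (i) is false for them.

### 5.2 Hard Functions Without Advice

We use one result of [KKO13], which builds on [TV07]. In this subsection, PAC learning is under the uniform distribution, with membership queries, and with arbitrary accuracy and confidence parameters.

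**Proposition 18 ([KKO13, Corollary 14]).** *There is a $\mathsf{PSPACE}$-complete language $L^\star$ with the following property. If a representation class is PAC learnable in polynomial time, and $L^\star$ has representations of size $s(n)\ge n$ in that class, with $s$ constructible and non-decreasing, then $L^\star\in\mathsf{BPTIME}(s^{O(1)})$.*

**Theorem 19 (PAC Learning yields Lower Bounds Without Advice).** *Let $\mathcal C$ be a representation class that is PAC learnable in polynomial time. Let $t$ be a strictly increasing time bound whose $k$-fold iterate satisfies $t^{(k)}(n)\ge2^n$, for some constant $k$ and all large $n$. Then $\mathsf{BPTIME}(t^{O(1)})\not\subseteq\mathsf{P/poly}[\mathcal C]$.*

*Proof.* We first allow dummy variables. In the class $\mathcal C'$, a function $f$ is represented by a $\mathcal C$-representation of $(z,y)\mapsto f(z)$, and the length of $y$ is added to the size. This class is also PAC learnable in polynomial time. Given a size bound, try every possible length of $y$, run the learner for $\mathcal C$ with higher accuracy, and fix $y$ at random in its hypothesis. For the right length, the result approximates $f$ by Markov's inequality. A fresh sample selects a good candidate.

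Suppose that $\mathsf{BPTIME}(t^{O(1)})\subseteq\mathsf{P/poly}[\mathcal C]$. Choose $b$ with $L^\star\in\mathsf{DTIME}(2^{m^b})$, and put $u_j(m)=t^{(j)}(m^b)$. We show by downward induction on $j$ that
$$L^\star\in\mathsf{BPTIME}(u_j^{O(1)}).$$
This holds for $j=k$. Assume it for some $j\ge1$. Define a language $L'$ that, on inputs of length $n=u_{j-1}(m)$, applies $L^\star$ to the first $m$ bits, and that is empty at other lengths. Since $t(n)=u_j(m)$, we have $L'\in\mathsf{BPTIME}(t^{O(1)})\subseteq\mathsf{P/poly}[\mathcal C]$. Hence $L^\star$ has $\mathcal C'$-representations of size $u_{j-1}^{O(1)}$, and Proposition 18 gives the statement for $j-1$.

The case $j=0$ gives $\mathsf{PSPACE}\subseteq\mathsf{BPP}$. By padding,
$$\mathsf{SPACE}(t^{O(1)})\subseteq\mathsf{BPTIME}(t^{O(1)})\subseteq\mathsf{P/poly}.$$
Let $\ell=\min\{n,\lfloor\log t(n)\rfloor\}$. In space $t^{O(1)}$ we can find the first function of maximum circuit complexity on $\ell$ variables and apply it to the first $\ell$ input bits. The resulting language requires circuits of size $\Omega(2^\ell/\ell)$. The function $t$ is not polynomially bounded, because one of its iterates is exponential. So this language is not in $\mathsf{P/poly}$, a contradiction. $\square$

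*Proof of Theorem 4.* Take $t(n)=n+2^{2^{\lceil\sqrt{\log n}\rceil}}$. Then $t(n)^{O(1)}\le2^{n^{o(1)}}$, and $t(t(n))\ge2^n$ for large $n$. Apply Theorem 19. $\square$

## 6 Directions for Further Work

Three differences between the deterministic and randomized settings remain.

First, Theorem 1 needs the class to contain general circuits, because the failure of a hitting set gives only a general circuit for the trace. Does an efficient randomized learner for an arbitrary class give an exponential lower bound against that class?

Second, Algorithm 2 cannot tell with bounded error whether a length is good, since the learner may succeed with intermediate probability on a trace of intermediate complexity. Removing the advice would also remove it from Volkovich's theorem in the case of general circuits.

Third, the good lengths may be exponentially far apart, while a deterministic learner gives a hard function at every large length. We do not know how to obtain hardness at all large lengths from a randomized learner.
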